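\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\bfX{\mathbf X}
\def\bfR{\mathbf R}
\def\mcK{\mathcal K}
\def\eps{\varepsilon}
\def\clip{\mathrm{clip}}

\title{Minimax Estimation of Group-Sparse Heteroscedastic Models\\ with an Arbitrary Noise Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian regression in which the inverse noise level is spanned by $q$ known functions and the ratio of the mean to the noise level is group-sparse. Dalalyan, Hebiri, Meziani and Salmon proposed a convex estimator for this model. Its risk bound contains an uncontrolled random factor, powers of the logarithm of the sample size, and a constant depending on the noise dictionary. We show that the random factor can grow linearly with the sample size and that the estimator can be inconsistent, already for $q=2$. We then construct an estimator, computed from polynomially many convex programs, whose risk bound contains none of these three quantities. It needs only the original restricted eigenvalue condition, with no condition on the noise dictionary, the variance ratio or the sample size. Suppose that $K^*$ out of $K$ groups of equal rank are active, with total rank $s^*$. For bounded signal-to-noise ratio and restricted eigenvalue bounded below, the squared error is at most of order $q+s^*+K^*\log(eK/K^*)+\log(1/\eps)$ with probability $1-\eps$. This rate is minimax optimal.
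\end{abstract}

\section{Introduction}

Sparse regression with one unknown noise level is well understood: convex methods attain the minimax rate without knowing that level. Much less is known when the noise level varies between observations and must be learned together with the mean. The likelihood then rewards any fit that interpolates a few observations and declares them almost noiseless.

We observe
\begin{equation}\label{model0}
y_t=\mathsf b^*(x_t)+\mathsf s^*(x_t)\xi_t,\qquad t=1,\dots,T,
\end{equation}
where the $x_t$ are deterministic and the $\xi_t$ are independent $\mathcal N(0,1)$ variables. Following Dalalyan, Hebiri, Meziani and Salmon \cite{DHMS}, we assume that $\mathsf b^*/\mathsf s^*$ is group-sparse in one dictionary and that $1/\mathsf s^*$ lies in the span of another. The main result of that paper, its Theorem 5.2, bounds the errors of the Scaled Heteroscedastic Dantzig selector (ScHeDs) for these two functions. The bound involves the largest ratio $\widehat D_1$ of the estimated to the true inverse noise level. Whether $\widehat D_1$ is bounded was left open.

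\paragraph{Our contributions and related work}
We answer that question negatively (Proposition~\ref{prop}), so a different estimator is needed. Our main result, Theorem~\ref{main}, bounds the same two losses for a new estimator, under a subset of the hypotheses of \cite{DHMS}. The bound is deterministic and does not depend on $T$. It depends on the noise dictionary only through $q$. Theorem~\ref{lower} gives a matching lower bound for bounded signal-to-noise ratio.

We know of no earlier improvement of the bound of \cite{DHMS} in this model. For a single unknown noise level, Derumigny \cite{Der} obtains the minimax rate, building on \cite{BLT}; see also \cite{BLS} for groups and \cite{GSC} for log-concave noise. In that special case, square-root methods have a better dependence on the signal-to-noise ratio than our polynomial-time bound. Massias et al.\ \cite{MFGS} give a convex method for blockwise constant noise, with prescribed lower bounds on the noise levels. Sharpnack and Kolar \cite{SK} treat log-linear variances. Their guarantees are asymptotic, concern a local minimizer, and restrict the design and the range of the variances. The $\rho$-estimators of \cite{BBS} satisfy Hellinger bounds in very general models, but are not known to be efficiently computable here. Moreover, the Hellinger loss does not control the Euclidean losses of \cite{DHMS}.

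Our proof borrows several tools. Bounding a divergence by a penalized likelihood ratio goes back to Barron and Cover \cite{BC}. Handling an $\ell_1$ term in such a bound by Maurey's random rounding is due to Barron, Huang, Li and Luo \cite{BHLL}; see also \cite{CB}. We also use PAC-Bayesian smoothing \cite{Cat}, a capped $\ell_1$ measure of sparsity \cite{ZZ}, and Ball's form of the Brascamp--Lieb inequality \cite{Ball}. Two steps are specific to this paper. The Brascamp--Lieb inequality, with leverage scores as exponents, replaces all conditions on the noise dictionary. A likelihood inequality applied at several scales then shows that a fitted model is accurate in Euclidean norm outside a set of observations whose size has an observable bound.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $|\cdot|_2$, $|\cdot|_\infty$ for the usual norms. The letter $C$ denotes absolute constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

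\section{Background and assumptions}

Put $\rho_t^*=1/\mathsf s^*(x_t)>0$ and $f_t^*=\mathsf b^*(x_t)/\mathsf s^*(x_t)$. Given matrices $\bfX\in\RR^{T\times p}$ and $\bfR\in\RR^{T\times q}$, the model is
\begin{equation}\label{model}
y_t\rho^*_t=f^*_t+\xi_t,\qquad f^*=\bfX\phi^*,\qquad \rho^*=\bfR\alpha^*.
\end{equation}
The parameter set is $\Theta=\{(\phi,\alpha):\bfR\alpha\in(0,\infty)^T\}$. For $\theta=(\phi,\alpha)$ we write $f=\bfX\phi$ and $\rho=\bfR\alpha$. The signal-to-noise ratio is measured by the unknown number
\[
B=\max(1,|f^*|_\infty).
\]

The columns of $\bfX$ are partitioned into groups $G_1,\dots,G_K$. Group $k$ spans a subspace $V_k$ of dimension $r_k\ge1$, and we set $a_k(\phi)=|\bfX_{:,G_k}\phi_{G_k}|_2$. Let
\[
\mcK^*=\{k:\phi^*_{G_k}\ne0\},\qquad K^*=|\mcK^*|,\qquad s^*=\sum_{k\in\mcK^*}r_k .
\]
Fix positive weights $\lambda_1,\dots,\lambda_K$. Our only design assumption is the group restricted eigenvalue condition of \cite{DHMS}, with the same cone. We need it only for the set $\mcK^*$.

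\medskip\noindent\textbf{Assumption GRE$(\kappa)$}, where $0<\kappa\le1$. Every $\delta\in\RR^p$ with
$\sum_{k\notin\mcK^*}\lambda_ka_k(\delta)\le\sum_{k\in\mcK^*}\lambda_ka_k(\delta)$ satisfies
$|\bfX\delta|_2^2\ge\kappa^2\sum_{k\in\mcK^*}a_k(\delta)^2$.

\paragraph{The earlier bound}
Let $\bfR$ have nonnegative entries and let $\Pi_k$ be the orthogonal projector onto $V_k$. The ScHeDs minimizes $\sum_k\lambda_ka_k(\phi)$ over $\Theta$ subject to
\begin{equation}\label{scheds}
\big|\Pi_k(y_t\rho_t-f_t)_{t\in[T]}\big|_2\le\lambda_k\quad(k\in[K]),\qquad
\sum_t\frac{R_{tj}}{\rho_t}\le\sum_tR_{tj}y_t(y_t\rho_t-f_t)\quad(j\in[q]).
\end{equation}
It is analysed with the weights
\begin{equation}\label{oldweights}
\lambda_k^2=4\big(r_k+2\sqrt{r_k\log(K/\eps)}+2\log(K/\eps)\big).
\end{equation}
Assuming GRE and $T\ge8C_4\log(2q/\eps)$, Theorem 5.2 of \cite{DHMS} states that, with probability at least $1-5\eps$,
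\begin{equation}\label{old}
|\bfX(\widehat\phi-\phi^*)|_2\le4(C_4+1)D_{T,\eps}^{3/2}\sqrt{2q\log(2q/\eps)}
+\frac{8D_{T,\eps}}{\kappa}\sqrt{2s^*+3K^*\log(K/\eps)} .
\end{equation}
Here $D_{T,\eps}=\widehat D_1(2|f^*|_\infty^2+5\log(2T/\eps))$, where $\widehat D_1\ge1$ bounds $\max_t\widehat\rho_t/\rho_t^*$. The constant $C_4$ depends on $\bfR$ and $\theta^*$. It is at least $\sqrt q$ when the columns of $\bfR$ are the indicators of $q$ equal blocks. The loss $|\bfR(\widehat\alpha-\alpha^*)|_2/|\rho^*|_\infty$ obeys essentially the same bound, multiplied by $\widehat D_1^{1/2}$.

\begin{proposition}\label{prop}
Fix $\eps\in(0,1)$. For even $T$ there are models (\ref{model}) with $p=K=1$, $q=2$, $\kappa=B=1$, $\rho^*=\mathbf 1$ and $C_4=2+\sqrt2$ that have the following property. On an event whose probability tends to $1/2$ as $T\to\infty$, every ScHeDs solution with weights (\ref{oldweights}) satisfies
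\[
\widehat D_1\ge T/4,\qquad |\bfX(\widehat\phi-\phi^*)|_2^2\ge T/2 .
\]
\end{proposition}

In this example one of the last $q$ constraints in (\ref{scheds}) is far from tight. The proof of (\ref{old}) uses equality in all of them, which \cite{DHMS} justifies only for $q=1$. We do not use any result of that paper.

\section{Definition of the procedure}

Up to a constant, the negative log-likelihood is the convex function
\[
L(\theta)=\sum_{t=1}^T\Big\{-\log\rho_t+\tfrac12(y_t\rho_t-f_t)^2\Big\}.
\]
GRE is invariant under a common rescaling of the weights, so from now on we take $\min_k\lambda_k=1$. Put
\[
\omega_{k,n}=\sqrt{r_k+\log(eK/n)}\quad(n\in[K]),\qquad \ell(\phi)=\log(e+|\bfX\phi|_\infty).
\]
We measure the complexity of $\phi$ by
\begin{equation}\label{compl}
c(\phi)=q\,\ell(\phi)+\min_{n\in[K]}\Big\{n+\sum_{k=1}^K\min\big(\omega_{k,n}^2\ell(\phi),\ \omega_{k,n}a_k(\phi)\big)\Big\},
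\qquad N(\phi)=\big\lceil c(\phi)+\log(1/\eps)\big\rceil .
\end{equation}
Note that $c(\phi)\ge2$. For $v\in\RR^T$ and an integer $M\ge1$, let $\bar v$ be the $2M$-th largest of the numbers $|v_t|$, with $\bar v=0$ if $2M>T$. The vector $\clip_M(v)$ is obtained by truncating each coordinate of $v$ to $[-\bar v,\bar v]$.

\begin{definition}\label{def}
Let $\eps\in(0,1)$. The estimator $(\widehat\phi,\widehat\alpha)$ is computed in three steps.
\begin{enumerate}
\item For each $b\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ and each $\tau\in\{0,1,\dots,\lceil T^{3/2}\rceil\}$, find a feasible point $\theta_{b,\tau}$ whose value is within $1$ of
\begin{equation}\label{prog}
\inf\Big\{L(\theta):\ \theta\in\Theta,\ \ |\bfX\phi|_\infty\le b,\ \ \sum\nolimits_k\lambda_ka_k(\phi)\le\tau\Big\}.
\end{equation}
\item Among these candidates, select $\check\theta=(\check\phi,\check\alpha)$ minimizing $L(\theta)+344N(\phi)$.
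\item Set $M=3000N(\check\phi)$. Let $\bfX\widehat\phi$ be the Euclidean projection of $\clip_M(\bfX\check\phi)$ onto the range of $\bfX$. Let $\bfR\widehat\alpha$ be the projection of $\clip_M(\bfR\check\alpha)$ onto the cone of nonnegative vectors in the range of $\bfR$.
\end{enumerate}
\end{definition}

Each program (\ref{prog}) is feasible, since $(0,\alpha^*)$ satisfies its constraints. Its value is almost surely finite, since $f$ is bounded and all $y_t\ne0$.

\section{Comments on the procedure}

\paragraph{Tuning parameters}
The procedure uses only $\eps$ and the weights. It needs no knowledge of $K^*$, $s^*$, $\kappa$, $B$ or the range of the noise levels. The numerical constants come from the proof and are too conservative for practical use.

\paragraph{Computation}
Step 1 consists of $O(T^{3/2}\log(2T))$ convex programs with second-order and exponential cone constraints, each solved to additive accuracy one. The nonconvex function $N$ is only evaluated at the candidates.

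\paragraph{Why clipping is used}
If $\bfR=\mathbf I_T$, $f^*=0$ and $\rho^*=\mathbf 1$, the exact solution for $\tau=0$ has $\rho_t=1/|\xi_t|$. Its Euclidean error is of order $T$, whereas the target is $\sqrt q=\sqrt T$. Step 3 removes such isolated large values.

\paragraph{Larger families of candidates}
Our guarantees remain valid if further candidates are added in Step 2. In the \emph{exhaustive version}, $\check\theta$ minimizes $L+344N$ over all of $\Theta$, to within $1$. Theorem~\ref{unif} shows that this infimum is almost surely finite. We do not claim that this version is efficiently computable.

\section{Risk bounds}

Write $\Lambda(\theta)=L(\theta)-L(\theta^*)$. The error of $\theta$ at observation $t$ is described by
\begin{equation}\label{w}
w_t=(u_t,m_t)=\Big(\frac{\rho_t}{\rho_t^*}-1,\ \frac{\rho_t}{\rho_t^*}f_t^*-f_t\Big)\in\RR^2 .
\end{equation}
Thus $u_t$ is the relative error on the inverse noise level, and $m_t$ is the error on the conditional mean in units of the fitted noise level. Our first result is the main ingredient of the risk bound. It makes no assumption on $\bfX$ or $\bfR$.

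\begin{theorem}\label{unif}
Fix $\beta\in(0,1/4]$ and $x>0$. With probability at least $1-e^{-x}$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:unif}
\frac1{64}\sum_{t=1}^T\min\big(1,\beta|w_t(\theta)|_2^2\big)\le\beta\Lambda(\theta)+34\,c(\phi)+9x .
\end{equation}
\end{theorem}

The last two terms do not deteriorate as $\beta\to0$ and do not involve $\theta^*$. Taking $\beta$ small therefore bounds the number of badly fitted observations by an observable quantity. This is what determines the clipping level in Step 3.

To state the main result, set
\[
S_0=s^*+K^*\log(eK/K^*),\qquad
S=\Big(\max_{k\in[K]}\frac{\omega_{k,K^*}^2}{\lambda_k^2}\Big)\sum_{k\in\mcK^*}\lambda_k^2,
\]
with $S=S_0=0$ if $K^*=0$.

\begin{theorem}\label{main}
Consider model (\ref{model}) with arbitrary $T$ and $\bfR$. Let $\eps\in(0,1)$, assume GRE$(\kappa)$, and put
\[
\Psi=q\log(e+B)+\log(1/\eps)+\frac{B^2S}{\kappa^2}.
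\]
With probability at least $1-\eps$, the estimator of Definition~\ref{def} satisfies
\begin{equation}\label{new}
|\bfX(\widehat\phi-\phi^*)|_2\le CB\sqrt\Psi,\qquad
\frac{|\bfR(\widehat\alpha-\alpha^*)|_2}{|\bfR\alpha^*|_\infty}\le C\sqrt\Psi,\qquad
\sum_{t=1}^T\min\big(1,|w_t(\check\theta)|_2^2\big)\le C\Psi .
\end{equation}
For the exhaustive version, the same holds without GRE and with $\Psi$ replaced by
\[
\Psi_0=(q+S_0)\log(e+B)+\log(1/\eps).
\]
\end{theorem}

The quantity $S$ is invariant under rescaling of the weights, and is easily evaluated.
\begin{itemize}
\item The weights (\ref{oldweights}) satisfy $2\omega_{k,K^*}^2\le\lambda_k^2\le8r_k+12\log(K/\eps)$. Hence $S\le4s^*+6K^*\log(K/\eps)$.
\item If the ranks are equal, as in ordinary sparsity, these weights are equal and $S=S_0$.
\item For unequal ranks, one can pool the candidates built from the $K$ weight vectors $\lambda_k\propto\omega_{k,n}$, $n\in[K]$. If GRE holds for the vector with $n=K^*$, then again $S=S_0$.
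\end{itemize}

Since $D_{T,\eps}\ge B^2$, the first two bounds in (\ref{new}) are never larger than their counterparts in \cite{DHMS}, up to an absolute constant. This remains true if one grants that $\widehat D_1=1$. For example, take $q$ equal blocks and groups of equal rank, and fix $B$, $\kappa$ and $\eps$. The square of (\ref{old}) is then at least of order
\[
\widehat D_1^3\,q^2\log(2q)\log^3T+\widehat D_1^2\,(s^*+K^*\log K)\log^2T,
\]
whereas (\ref{new}) gives $q+s^*+K^*\log(eK/K^*)$. The third bound in (\ref{new}) concerns relative errors, so it stays informative when the noise levels span many orders of magnitude.

The last theorem shows to what extent these rates can be improved.

\begin{theorem}\label{lower}
There are absolute constants $c_0,C_0>0$ such that the following holds.

(a) Let $q,r\ge1$, $1\le K^*\le K$ and $0<\eps\le1/4$. There is a design with all $r_k=r$ and $\kappa=1$ such that, for every estimator, some $\theta^*$ with $B=1$ and at most $K^*$ active groups gives, with probability at least $\eps$,
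\[
|\bfX(\widehat\phi-\phi^*)|_2+\frac{|\bfR(\widehat\alpha-\alpha^*)|_2}{|\bfR\alpha^*|_\infty}
\ge c_0\sqrt{q+K^*r+K^*\log(eK/K^*)+\log(1/\eps)} .
\]

(b) Let $n\ge1$, $\bar B\ge C_0\sqrt{\log(2n)}$, and let $(q,r_1)$ be either $(1,n)$ or $(n,1)$. There is a design with $K=\kappa=1$ such that, for every estimator, some $\theta^*$ with $B\le\bar B$ gives $|\bfX(\widehat\phi-\phi^*)|_2\ge c_0\bar B\sqrt n$ with probability at least $1/4$.
\end{theorem}

By (a), Theorem~\ref{main} with $S=S_0$ is minimax optimal when $B$ and $1/\kappa$ are bounded. The sparse part of (a) is a standard packing bound, as in \cite{LPGT}. By (b), the factor $B$ in the first bound of (\ref{new}) is necessary. We do not know whether a polynomial-time method can avoid the further factor $B^2$ in $\Psi$, which (\ref{old}) also carries. The exhaustive version reduces it to $\log(e+B)$.

\section{Conclusion and outlook}

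In the model of \cite{DHMS} with bounded signal-to-noise ratio, learning a $q$-dimensional noise profile adds only a term of order $q$ to the squared error. This holds for every noise dictionary and every sample size, and convex programming achieves it under the original restricted eigenvalue condition. Open questions include the best dependence on $B$ in polynomial time, and whether a single convex program with moderate constants can achieve the same rate.

\section{Supplement: proofs}

\subsection{Proof of Proposition~\ref{prop}}

Let $T=2n$ and split $[T]$ into two blocks $I_1,I_2$ of size $n$. The columns of $\bfR$ are their indicators. The single column of $\bfX$ equals $1$ on $I_1$ and $1/n$ on $I_2$. Take $\phi^*=1$ and $\alpha^*=(1,1)$. The constants $C_1,C_2,C_3$ of \cite{DHMS} all equal $1/2$, so $C_4=(\sqrt{C_2}+\sqrt{2C_1})/C_3=2+\sqrt2$.

Let $\Sigma_i=\sum_{t\in I_i}y_t$. Since $\Sigma_1\sim\mathcal N(n,n)$ and $\Sigma_2\sim\mathcal N(1,n)$, the event
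\[
\Sigma_1\ge0.9n,\qquad |y_{I_1}|_2^2\le2.25n,\qquad -n\le\Sigma_2<0
\]
has probability tending to $1/2$. For $\phi=0$ and $\alpha_1,\alpha_2>0$, the constraints (\ref{scheds}) read
\[
|\alpha_1\Sigma_1+\alpha_2\Sigma_2/n|\le\lambda_1\sqrt{n+1/n},\qquad \alpha_i^2|y_{I_i}|_2^2\ge n\quad(i=1,2).
\]
On the event, $\alpha_1\Sigma_1+\alpha_2\Sigma_2/n$ vanishes along a ray in the open positive quadrant. Distant points of this ray are feasible. Hence every solution has $\widehat\phi=0$, and its squared error is at least $n$. The constraints also force $\widehat\alpha_1\ge2/3$. Therefore, for large $n$,
\[
\widehat\alpha_2\ge\widehat\alpha_2|\Sigma_2|/n\ge0.6n-\lambda_1\sqrt{n+1}\ge n/2 .
\]

\subsection{Proof of Theorem~\ref{unif}}

We first replace the loss by a smooth minorant defined on the whole plane. Let $\psi(u)=-\log(1+u)$ for $u\ge0$ and $\psi(u)=-u$ for $u\le0$. Then $\psi'$ is $1$-Lipschitz, and $\psi(u)\le-\log(1+u)$ for $u>-1$. For $w=(u,m)\in\RR^2$ put
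\[
z_t(w)=(1+u)\xi_t+m,\qquad Q_t(w)=\psi(u)+\tfrac12z_t(w)^2-\tfrac12\xi_t^2,\qquad \Gamma(w)=\min(1,\beta|w|_2^2).
\]
For $\theta\in\Theta$ we have $z_t(w_t)=y_t\rho_t-f_t$, so that
\begin{equation}\label{minor}
\sum\nolimits_tQ_t(w_t)\le\Lambda(\theta).
\end{equation}
Define also
\[
\zeta_t=1+\frac{1+|\xi_t|}{|f_t^*+\xi_t|},\qquad \eta_t=\xi_t^2+2\log\zeta_t .
\]
We need two lemmas, which are proved in the next two subsections.

\begin{lemma}\label{mgf}
For all $h\in[0,2]$ and $w\in\RR^2$,
\[
\Ex\big[e^{-\beta Q_t(w)}(1+\beta z_t(w)^2)^h\big]\le16^he^{-\Gamma(w)/16},\qquad \Ex\,e^{h\eta_t/8}\le e^h .
\]
\end{lemma}

\begin{lemma}\label{BL}
Let $W\subset\RR^{2T}$ be a linear subspace of dimension $d\ge1$. Let $p_1,\dots,p_{2T}$ be the diagonal entries of its orthogonal projector. For every $v^0\in\RR^{2T}$,
\[
\int_{v^0+W}\ \prod_{i=1}^{2T}e^{-\min(1,v_i^2)/64}\,(1+v_i^2)^{-p_i}\,dv\le20^d,
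\]
where $dv$ is $d$-dimensional Lebesgue measure.
\end{lemma}

\paragraph{Step 1: a weighted family of affine spaces}
Let $\mathcal N_k$ be a $1/2$-net of the unit sphere of $V_k$ with at most $5^{r_k}$ points. Its convex hull contains the ball of radius $1/2$ of $V_k$. Consider triples $(n,J,\nu)$, where $n\in[K]$, $J\subset[K]$, and $\nu=(\nu_{k,v})_{k\in[K],v\in\mathcal N_k}$ is an array of nonnegative integers. With $\gamma_n=n/(eK)$, set
\[
g_{n,\nu}=\sum_{k,v}\nu_{k,v}\,\omega_{k,n}\,v\in\RR^T,\qquad
\pi(n,J,\nu)=e^{-2n}\gamma_n^{|J|}\prod_{k,v}(\gamma_n5^{-r_k})^{\nu_{k,v}} .
\]
Summing over $J$ gives a factor $(1+\gamma_n)^K\le e^{n/e}$. Summing over $\nu$ gives $\prod_{k,v}(1-\gamma_n5^{-r_k})^{-1}\le e^{2n/e}$. Since $2-3/e>\log2$, the total mass of $\pi$ is at most $1$.

Formula (\ref{w}) defines an affine map $(\rho,f)\mapsto w(\rho,f)\in(\RR^2)^T$ on all of $\RR^T\times\RR^T$. Let $V_J=\sum_{k\in J}V_k$ and
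\[
\mathcal A(n,J,\nu)=\{w(\rho,f+g_{n,\nu}):\ \rho\in\mathrm{range}(\bfR),\ f\in V_J\}.
\]
This is a deterministic affine space. Its direction $W_J$ depends only on $J$ and has dimension $d_J$, with $1\le d_J\le q+\sum_{k\in J}r_k$. Let $h_t^J\in[0,2]$ be the sum of the two diagonal entries of the projector onto $W_J$ that belong to observation $t$. Then $\sum_th_t^J=d_J$.

\paragraph{Step 2: the event}
For $w\in(\RR^2)^T$ define
\[
F_J(w)=\sum_{t=1}^T\Big\{\frac{\Gamma(w_t)}{32}-\beta Q_t(w_t)+h_t^J\log\frac{1+\beta z_t(w_t)^2}{1+\beta|w_t|_2^2}\Big\}.
\]
Lemma~\ref{mgf} and independence give
\[
\Ex\,e^{F_J(w)}\le16^{d_J}\prod\nolimits_te^{-\Gamma(w_t)/32}(1+\beta|w_t|_2^2)^{-h_t^J}.
\]
We have $2\Gamma(w_t)\ge\min(1,\beta u_t^2)+\min(1,\beta m_t^2)$ and $|w_t|_2\ge\max(|u_t|,|m_t|)$. So the last product is at most the integrand of Lemma~\ref{BL} at $v=\sqrt\beta\,w$. It follows that
\[
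Z=\sum_{n,J,\nu}\pi(n,J,\nu)\,320^{-d_J}\int_{\mathcal A(n,J,\nu)}e^{F_J(w)}\beta^{d_J/2}\,dw
\]
has expectation at most $1$. By the second part of Lemma~\ref{mgf}, so does
\[
Z'=\sum_{n,J}e^{-2n}\gamma_n^{|J|}\exp\Big(\frac18\sum\nolimits_th_t^J\eta_t-d_J\Big).
\]
With probability at least $1-e^{-x}$, both $Z$ and $Z'$ are at most $2e^x$ and all $f^*_t+\xi_t$ are nonzero. Fix such a realization of $\xi$ for the rest of the proof.

Fix $\theta\in\Theta$, and write $w=w(\theta)$, $c=c(\phi)$, $\ell=\ell(\phi)$ and $a_k=a_k(\phi)$. Let $n$ attain the minimum in (\ref{compl}). Put
\[
\omega_k=\omega_{k,n},\qquad J=\{k:a_k>\omega_k\ell\},\qquad H=\sum_{k\notin J}\omega_ka_k,
\]
and drop the index $J$ from $d_J$, $h_t^J$ and $F_J$. Then $c=n+\ell(q+\sum_{k\in J}\omega_k^2)+H$, and therefore
\begin{equation}\label{budget}
n+\ell\big(d+|J|\log(1/\gamma_n)\big)+H\le c .
\end{equation}
Since $d,\ell\ge1$, the bound $Z'\le2e^x$ gives
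\begin{equation}\label{eta}
\sum\nolimits_th_t\eta_t\le8\big(x+\log2+d+2n+|J|\log(1/\gamma_n)\big)\le8x+16c .
\end{equation}

\paragraph{Step 3: a random perturbation of $w$}
For $k\notin J$ we can write $\bfX_{:,G_k}\phi_{G_k}=\sum_{v\in\mathcal N_k}\bar\nu_{k,v}\,\omega_kv$, with $\bar\nu_{k,v}\ge0$ and $\sum_v\bar\nu_{k,v}=2a_k/\omega_k$. For $k\in J$ put $\bar\nu_{k,v}=0$. Let the $\nu_{k,v}$ be independent Poisson variables with means $\bar\nu_{k,v}$. Let $\mathsf G$ be an independent standard Gaussian vector in $W_J$. We write $\Ex'$ for expectation over $(\nu,\mathsf G)$.

The vector $g=g_{n,\nu}$ satisfies
\[
f-\Ex'g\in V_J,\qquad \Ex'|g-\Ex'g|_2^2=\sum\nolimits_{k,v}\bar\nu_{k,v}\omega_k^2=2H .
\]
Define $\widetilde w=w+\varpi$, where $\varpi_t=\beta^{-1/2}\mathsf G_t+(0,\ \Ex'g_t-g_t)$ is centered. Given $\nu$, the vector $\widetilde w$ is Gaussian on $\mathcal A(n,J,\nu)$. Its density with respect to $\beta^{d/2}dw$ is at most $1$. Jensen's inequality and $Z\le2e^x$ thus give
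\[
\Ex'[F(\widetilde w)\mid\nu]\le x+\log2+d\log320+\log\frac1{\pi(n,J,\nu)} .
\]
Since $\log(5^{r_k}/\gamma_n)\le2\omega_k^2$, the last term has mean at most $2n+|J|\log(1/\gamma_n)+4H\le4c$. Hence
\begin{equation}\label{upper}
\Ex'F(\widetilde w)\le x+11c .
\end{equation}

\paragraph{Step 4: the cost of the perturbation}
Let $A_t=\beta\Ex'|\varpi_t|_2^2$ and $A_t'=\beta\Ex'(z_t(\widetilde w_t)-z_t(w_t))^2$. We have $\Ex'|\mathsf G_t|_2^2=h_t$. By (\ref{budget}) and the Cauchy--Schwarz inequality,
\[
\sum\nolimits_tA_t=d+2\beta H\le c,\qquad A_t'\le A_t+h_t\xi_t^2 .
\]
We compare the three terms of $F$ at $\widetilde w$ and at $w$.
\begin{itemize}
\item Since $\sqrt\Gamma$ is $\sqrt\beta$-Lipschitz, $\Ex'\Gamma(\widetilde w_t)\ge\frac12\Gamma(w_t)-A_t$.
\item Since $\varpi$ is centered and $\psi'$ is $1$-Lipschitz, $\beta\Ex'Q_t(\widetilde w_t)\le\beta Q_t(w_t)+\frac12(A_t+A_t')$.
\item Since $v\mapsto\log(1+|v|_2^2)$ is $1$-Lipschitz, the logarithmic term changes in mean by at most $h_t(\sqrt{A_t}+\sqrt{A_t'})\le2h_t+\frac12(A_t+A_t')$.
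\end{itemize}

It remains to bound the logarithmic term at $w$. Put $b=\max(1,|f|_\infty)$ and $z=z_t(w_t)$. The identity $(1+u_t)(f_t^*+\xi_t)=f_t+z$ gives $0<1+u_t\le(b+|z|)/|f_t^*+\xi_t|$. As $m_t=z-(1+u_t)\xi_t$, we get
\[
|w_t|_2\le1+|z|+(1+u_t)(1+|\xi_t|)\le(b+|z|)\zeta_t .
\]
Consequently $1+\beta|w_t|_2^2\le2b^2\zeta_t^2(1+\beta z^2)$.

Combining these estimates with (\ref{minor}), $\log b\le\ell$ and $d\ell\le c$, we obtain
\begin{align*}
\Ex'F(\widetilde w)&\ge\frac1{64}\sum_t\Gamma(w_t)-\beta\Lambda(\theta)-\frac{65}{32}\sum_tA_t-d(2+\log2+2\ell)-\sum_th_t\eta_t\\
&\ge\frac1{64}\sum_t\Gamma(w_t)-\beta\Lambda(\theta)-7c-\sum_th_t\eta_t .
\end{align*}
Together with (\ref{eta}) and (\ref{upper}), this proves (\ref{eq:unif}).

\subsection{Proof of Lemma~\ref{mgf}}

Put $v=1+u$ and $\sigma=1-\beta+\beta v^2$. Completing the square gives $\Ex\,e^{-\beta Q_t(w)}=e^{-\varphi(u)-\mu}$, where
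\[
\varphi(u)=\beta\psi(u)+\tfrac12\log\sigma,\qquad \mu=\frac{\beta(1-\beta)m^2}{2\sigma}.
\]
Under the probability measure with density proportional to $e^{-\beta Q_t(w)}$, the variable $z=z_t(w)$ is Gaussian with mean $(1-\beta)m/\sigma$ and variance $v^2/\sigma$. Under this measure, $\beta z^2$ therefore has mean at most $1+2\mu$. The fourth moment of a Gaussian variable is at most three times the square of its second moment. So the $L^2$ norm of $1+\beta z^2$ is at most $1+\sqrt3(1+2\mu)\le16e^{\mu/4}$. As $h\le2$, the first expectation in the lemma is at most $16^he^{-\varphi(u)-\mu/2}$.

Next, $\varphi(0)=0$ and
\[
\varphi'(u)=\frac{\beta u}{\sigma}\times
\begin{cases}(1-\beta)(1+1/v),&u\ge0,\\ 1-\beta(2+u),&u\le0.\end{cases}
\]
The last factor is at least $1/2$, so $\varphi$ increases as $u$ moves away from $0$. If $\beta u^2\le1$, then $\sigma=1+2\beta u+\beta u^2\le3$. In this range $\varphi(u)\ge\beta u^2/12$ and $\mu/2\ge\beta m^2/16$. Outside it, $\varphi(u)\ge1/12$. In both cases $\varphi(u)+\mu/2\ge\Gamma(w)/16$, which proves the first claim.

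For the second claim, let $G(y)=(2\pi)^{-1/2}e^{-y^2/4}(1+|y|)^{1/2}$. Then $\sup G\le0.6$ and $\int G\le2.5$. Splitting the integral at $|y+f_t^*|=1$,
\[
\Ex\,e^{\eta_t/4}\le\sqrt2+\int\frac{G(y)}{|y+f_t^*|^{1/2}}\,dy\le\sqrt2+4\sup G+\int G\le e^2 .
\]
Jensen's inequality for the power $h/2\le1$ completes the proof.

\subsection{Proof of Lemma~\ref{BL}}

We use the geometric Brascamp--Lieb inequality \cite{Ball}. If unit vectors $n_i\in W$ and numbers $p_i>0$ satisfy $\sum_ip_in_in_i^\top=\mathrm{Id}_W$, then all integrable $\varphi_i:\RR\to[0,\infty)$ satisfy
\[
\int_W\prod\nolimits_i\varphi_i(\langle v,n_i\rangle)^{p_i}\,dv\le\prod\nolimits_i\Big(\int_\RR\varphi_i\Big)^{p_i}.
\]
Discard the factors of our integrand with $p_i=0$, which are at most $1$. For the other indices, let $n_i$ be the projection onto $W$ of the $i$-th basis vector, divided by $\sqrt{p_i}$. These vectors satisfy the hypothesis, and $v_i=\sqrt{p_i}\langle v,n_i\rangle$ for $v\in W$. Take
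\[
\varphi_i(s)=\frac{e^{-\min(1,y^2)/(64p_i)}}{1+y^2},\qquad\text{where } y=\sqrt{p_i}\,s+v_i^0 .
\]
Splitting at $|y|=1$ gives
\[
\int\varphi_i\le8\sqrt\pi+\frac\pi2\,p_i^{-1/2}e^{-1/(64p_i)}\le8\sqrt\pi+\frac\pi2\sqrt{32/e}\le20 .
\]
Since $\sum_ip_i=d$, the lemma follows.

\subsection{Proof of Theorem~\ref{main}}

By (\ref{w}), $f_t-f_t^*=f_t^*u_t-m_t$ and $\rho_t-\rho_t^*=\rho_t^*u_t$. Thus
\begin{equation}\label{point}
|f_t-f_t^*|\le\sqrt2\,B|w_t|_2,\qquad |\rho_t-\rho_t^*|\le|\rho^*|_\infty|w_t|_2 .
\end{equation}
The following lemma, proved in the next subsection, reduces the theorem to finding one good candidate.

\begin{lemma}\label{sel}
Let $U\ge1$ be deterministic. With probability at least $1-\eps$, both of the following hold.

(i) Every $\theta\in\Theta$ satisfies $\sum_t\min(1,|w_t(\theta)|_2^2)\le64\,(\Lambda(\theta)+172N(\phi))$.

(ii) For every $\check\theta\in\Theta$ with $\Lambda(\check\theta)+344N(\check\phi)\le172U$, Step 3 of Definition~\ref{def} yields (\ref{new}) with $U$ in place of $\Psi$.
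\end{lemma}

We show that (i) alone implies the existence of a candidate $\theta^0=(\phi^0,\alpha^0)$ with
\begin{equation}\label{good}
\Lambda(\theta^0)+344N(\phi^0)\le C\Psi .
\end{equation}
The selected candidate then satisfies (\ref{good}) too. The theorem follows from (ii), with $U$ a large enough absolute multiple of $\Psi$.

\paragraph{Main case: $K^*\ge1$ and $B^2S/\kappa^2\le T^2$}
Write $\omega_k=\omega_{k,K^*}$ and $\varrho=\max_k\omega_k/\lambda_k$. Since $\min_k\lambda_k=1$,
\[
1\le\varrho\le\sqrt S,\qquad K^*\le\sum\nolimits_{k\in\mcK^*}\omega_k^2\le S .
\]
In particular $B\le T$. Applying GRE to $\phi^*$ gives
\[
\sum\nolimits_k\lambda_ka_k(\phi^*)\le\sqrt S\,|f^*|_2/\kappa\le T^{3/2}.
\]
The grid therefore contains a value $b\in[B,2B)$ and the value $\tau=\lceil\sum_k\lambda_ka_k(\phi^*)\rceil$. Let $\theta^0=\theta_{b,\tau}$, $N_0=N(\phi^0)$ and $\Delta=\phi^0-\phi^*$.

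The point $\theta^*$ is feasible for this program, so $\Lambda(\theta^0)\le1$. We have $|\bfX\Delta|_\infty\le3B$, and hence (\ref{point}) and (i) give
\begin{equation}\label{XD}
|\bfX\Delta|_2^2\le9B^2\sum\nolimits_t\min(1,|w_t(\theta^0)|_2^2)\le CB^2N_0 .
\end{equation}

Put $P=\sum_{k\in\mcK^*}\lambda_ka_k(\Delta)$ and $P'=\sum_{k\notin\mcK^*}\lambda_ka_k(\Delta)$. The choice of $\tau$ and the triangle inequality give $P'\le P+1$. If $P'>P$, let $\Delta'$ be obtained from $\Delta$ by multiplying the groups outside $\mcK^*$ by $P/P'$. Otherwise let $\Delta'=\Delta$. Then $\Delta'$ lies in the cone of GRE. Moreover $|\bfX(\Delta-\Delta')|_2\le1$, because all $\lambda_k\ge1$. By the Cauchy--Schwarz inequality and GRE, $\varrho P\le\sqrt S(|\bfX\Delta|_2+1)/\kappa$. Using (\ref{XD}), we obtain
\[
\sum_{k\notin\mcK^*}\omega_ka_k(\phi^0)\le\varrho(P+1)\le\frac{\sqrt S}\kappa\big(|\bfX\Delta|_2+2\big)\le C\sqrt{\Psi N_0}.
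\]

Now take $n=K^*$ in (\ref{compl}). Use the first argument of the inner minimum on $\mcK^*$ and the second elsewhere. This gives
\[
N_0\le1+\log(1/\eps)+K^*+(q+S)\log(e+2B)+C\sqrt{\Psi N_0}\le C\Psi+C\sqrt{\Psi N_0}.
\]
Thus $N_0\le C\Psi$, and (\ref{good}) holds.

\paragraph{Remaining cases}
Take $\theta^0=\theta_{1,0}$. All $a_k(\phi^0)$ vanish, so $N(\phi^0)\le q+2+\log(1/\eps)$. If $K^*=0$, then $\theta^*$ is feasible and $\Lambda(\theta^0)\le1$. If $B^2S/\kappa^2>T^2$, compare $\theta^0$ with the feasible point $(0,\alpha^*/(2B))$:
\[
\Lambda(\theta^0)\le1+T\log(2B)+\frac{|f^*+\xi|_2^2}{8B^2}-\frac{|\xi|_2^2}2
\le1+T\log(2B)+\frac T4\le1+T^2+B^2\le3\Psi .
\]
So (\ref{good}) holds in every case.

\paragraph{Exhaustive version}
Compare with $\theta^*$ itself. We have $\Lambda(\theta^*)=0$, and the choice $n=\max(1,K^*)$ in (\ref{compl}) gives $N(\phi^*)\le C\Psi_0$. Apply (ii) with $U$ a large enough multiple of $\Psi_0$.

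\subsection{Proof of Lemma~\ref{sel}}

Apply Theorem~\ref{unif} with $\beta=1/4$ and $x=\log(1/\eps)+2$. Apply it also, for each integer $j$ with $3\le j\le U$, with
\[
\beta_j=\frac j{172U},\qquad x_j=\log(1/\eps)+j .
\]
All these inequalities hold with probability at least $1-\eps\sum_{j\ge2}e^{-j}\ge1-\eps$. In the first one, $34c(\phi)+9x\le43N(\phi)$ because $c(\phi)\ge2$. This proves (i).

Let $\check\theta$ be as in (ii), and put $j=N(\check\phi)\ge3$. By (i),
\[
0\le\sum\nolimits_t\min(1,|w_t(\check\theta)|_2^2)\le64\cdot172\,(U-j).
\]
This proves the third bound in (\ref{new}) and shows that $j\le U$. Since $\Lambda(\check\theta)\le172U$, the inequality at $(\beta_j,x_j)$ gives
\[
\sum\nolimits_t\min(1,\beta_j|w_t(\check\theta)|_2^2)\le64\,(j+43j)\le3000j=M .
\]
Let $O=\{t:\beta_j|w_t(\check\theta)|_2^2>1\}$. Then
\begin{equation}\label{trim}
|O|\le M\le CU,\qquad \sum\nolimits_{t\notin O}|w_t(\check\theta)|_2^2\le M/\beta_j\le CU .
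\end{equation}

We claim that for any $v,v^*\in\RR^T$, with $r^2=\sum_{t\notin O}(v_t-v_t^*)^2$,
\begin{equation}\label{clipb}
|\clip_M(v)-v^*|_2\le3r+4\sqrt M\,|v^*|_\infty .
\end{equation}
If $2M>T$, then $\clip_M(v)=0$ and the claim is immediate. Otherwise, let $I$ index $2M$ largest values of $|v_t|$. At least $M$ of these indices lie outside $O$, and one of them satisfies $|v_t-v_t^*|\le r/\sqrt M$. Hence $\bar v\le|v^*|_\infty+r/\sqrt M$. On $I\cup O$, which has at most $3M$ elements, each error after clipping is at most $2|v^*|_\infty+r/\sqrt M$. The other coordinates are unchanged and contribute at most $r$ in norm. This proves (\ref{clipb}).

Apply (\ref{clipb}) to the pairs $(\bfX\check\phi,f^*)$ and $(\bfR\check\alpha,\rho^*)$. By (\ref{point}) and (\ref{trim}), the errors of the clipped vectors are at most $CB\sqrt U$ and $C|\rho^*|_\infty\sqrt U$. The projections in Step 3 are onto closed convex sets containing $f^*$ and $\rho^*$, so they do not increase these errors.

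\subsection{Proof of Theorem~\ref{lower}}

\paragraph{Part (a)}
Let $T=qm$, where $m\ge rK$ is a large power of two. The columns of $\bfR$ are the indicators of $q$ blocks of size $m$. To form $\bfX$, stack $q$ copies of the first $rK$ columns of an $m\times m$ Hadamard matrix and divide by $\sqrt T$. The columns are orthonormal, so $\kappa=1$. Also $|\bfX\phi|_\infty\le\sqrt{rK/T}\,|\phi|_2$, so all parameters below have $B=1$ when $m$ is large enough.

We use two standard facts. By the Gilbert--Varshamov argument, an alphabet of size $A\ge2$ admits at least $A^{n/4}$ words of length $n$ at pairwise Hamming distance greater than $n/8$. Indeed, a ball of radius $n/8$ has at most $2^{5n/8}A^{n/8}\le A^{3n/4}$ elements. Next, suppose that $M\ge4$ parameters are $2\delta$-separated and have pairwise Kullback--Leibler divergences at most $\frac14\log M$. By Fano's inequality, every estimator then has error at least $\delta$ with probability at least $1/4$ under one of them.

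Let $\gamma>0$ be a small absolute constant, and consider three families.
\begin{enumerate}
\item Take $\phi=0$ and $\alpha=\mathbf 1+\gamma\vartheta/\sqrt m$, with $\vartheta$ in such a code in $\{0,1\}^q$. All $\rho_t$ lie in $[1,2]$, and the divergences are at most $2|\rho-\rho'|_2^2\le2\gamma^2q$. The vectors $\rho$ are $\gamma\sqrt{q/8}$-separated. This gives an error of order $\sqrt q$.

\item Take $\alpha=\mathbf 1$, and form $K^*$ disjoint sets of $\lfloor K/K^*\rfloor$ groups. Fix a maximal $1/3$-separated subset of the unit ball of $\RR^r$ that contains $0$. It has at least $3^r$ points. A letter consists of one group from a set and one nonzero point, so $A\ge\lfloor K/K^*\rfloor(3^r-1)$. A word of length $K^*$ defines $\phi$ by placing the chosen points, multiplied by $\gamma\sqrt{\log A}$, in the chosen groups. The divergences are at most $2\gamma^2K^*\log A$, and the squared separation is at least $\gamma^2K^*(\log A)/72$. This gives an error of order $\sqrt{K^*r+K^*\log(eK/K^*)}$.

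\item Take $\alpha=\mathbf 1$, and let $\phi$ be either $0$ or $2\Phi^{-1}(1-\eps)$ times a basis vector. Every test between the two errs with probability at least $\eps$ under one of them. This gives an error $\Phi^{-1}(1-\eps)$, which is of order $\sqrt{\log(1/\eps)}$.
\end{enumerate}
If one of the first two codes has fewer than four words, its term is bounded by an absolute constant and is covered by the third family. Taking the largest of the three terms proves (a).

\paragraph{Part (b)}
Let $T=n$. For $(q,r_1)=(1,n)$, take $\bfX=\mathbf I_n$ and $\bfR=\mathbf 1$. Compare the parameter $\alpha=1$, $\phi=(\bar B/3)\mathbf 1$ with the random parameter $\alpha=2$, $\phi=(2\bar B/3)\mathbf 1+\sqrt3\,g$, where $g\sim\mathcal N(0,\mathbf I_n)$. In both cases the data have law $\mathcal N((\bar B/3)\mathbf 1,\mathbf I_n)$. For large $C_0$, the random $\phi$ lies in $[\bar B/2,\bar B]^n$ with probability at least $3/4$.

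Let $E$ be the event $|\widehat\phi-(\bar B/3)\mathbf 1|_2<\bar B\sqrt n/12$. If $E$ has probability at most $3/4$, the first parameter proves the claim. Otherwise, with probability at least $1/2$, $E$ occurs and the random $\phi$ lies in $[\bar B/2,\bar B]^n$. The error is then at least $\bar B\sqrt n/12$, and conditioning on $g$ yields a suitable fixed parameter.

For $(q,r_1)=(n,1)$, take $\bfX=\mathbf 1$, $\bfR=\mathbf I_n$ and $\phi\in\{\bar B/2,\bar B\}$. Let the $\log\alpha_t$ be independent and uniform on $[-A,A]$. Condition on $\xi$ with $\min_t\xi_t>-\bar B/2$. The two laws of $(\log y_t)_t$ are then fixed translates of the uniform law on $[-A,A]^n$, so their total variation distance tends to $0$ as $A\to\infty$. For large $C_0$ we have $n\Phi(-\bar B/2)\le1/4$. Hence, for large $A$, the two mixture laws of the data are within $1/2$ in total variation. Every test between them errs with probability at least $1/4$ under one of them. The two vectors $\bfX\phi$ are at distance $\bar B\sqrt n/2$, and conditioning on $\alpha$ completes the proof.

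\end{document}
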